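\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\operatorname{SP}}
\newcommand{\ID}{\operatorname{id}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title[Acyclicity and social choice]{Acyclicity and Social Choice\\ on Locally Connected Continua}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A connected finite complex of preferences which admits a continuous, anonymous and unanimous social choice function for some number $k\geq2$ of individuals is contractible. We study what remains of this for compact, connected, locally connected subsets of Euclidean space. For every odd prime $p$ we construct such a set, of dimension at most seven, which has the mod $p$ \v Cech cohomology of the three-sphere and admits a social choice function exactly when $k<p$. Thus no finite list of population sizes forces acyclicity. In the other direction we prove that, on every such set, social choice for one $k\geq 2$ forces rational acyclicity and the fixed point property, and social choice for all $k$ forces integral acyclicity.
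\end{abstract}
\maketitle

\noindent 1. Introduction

\noindent 2. Definitions

\noindent 3. Social choice functions

\noindent 4. Social choice and acyclicity

\noindent 5. Families of complexes and their refinement

\noindent 6. Social choice without acyclicity

\noindent 7. Equilibrium and social choice

\noindent References

\section{Introduction}

A basic question about a space of preferences $X$ is whether it admits a \emph{social choice function}, a continuous symmetric map $\Phi:X^k\to X$ which is the identity on the diagonal (Chichilnisky \cite{C80}). Topologists had met the same maps as \emph{$k$-means} (Aumann \cite{Au}, Eckmann \cite{Ec}). For connected finite complexes the answer is complete. Such functions exist for all $k$ exactly when $X$ is contractible (Chichilnisky and Heal \cite{CH}), and a single $k\geq2$ already forces contractibility (Weinberger \cite{We}). Chichilnisky \cite{C93} used the criterion, in the form of \emph{acyclicity}, to connect social choice with market equilibrium, intersecting families and fixed points. Her duality theorem for intersecting families holds in general topological spaces, but the criterion for social choice is confined to complexes.

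A compact set of preferences need not be a complex. Some local hypothesis is needed, because there is a solenoid which admits social choice for every $k$. The classical hypothesis is local connectedness, which leads to the \emph{Peano continua}. Sigmon \cite{Si} proved that a continuum with a $k$-mean is acyclic modulo the primes dividing $k$. He also proved that a Peano continuum with a mean is unicoherent, and is a dendrite if it has dimension one. Later work on means is surveyed in \cite{Pe}. Weinberger's noncontractible examples are infinite complexes, and so are not compact. To our knowledge it has not been decided whether a Peano continuum with a social choice function must be acyclic, even when it is finite dimensional and the functions exist for all $k$.

We settle both forms of the question in finite dimensions, and the answers are opposite. For each odd prime $p$ there is a Peano continuum of dimension at most seven which is not acyclic and which admits social choice for every $k<p$ (Theorem 3). It is therefore neither contractible nor a retract of a convex set. On the other hand, a finite-dimensional Peano continuum with one social choice function is rationally acyclic (Theorem 2), and it is acyclic if it has one for every $k$ (Corollary 1). The acyclicity condition of Chichilnisky and Heal thus remains necessary for these spaces, while its extension to a single population size fails. The link with equilibrium survives even for a single $k$, in the form of a fixed point theorem (Theorem 4).

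The example contains arbitrarily small essential three-spheres, whose degrees tend to zero $p$-adically. A social choice function moves a small sphere from one point to others, so we place such spheres at all points, compatibly. The direct way of doing so raises the dimension at every scale. The main step of the paper is a refinement procedure which keeps the dimension bounded (Proposition 2).

Several tools are borrowed. Lemma 2 is a variant of the modifications of Pontryagin and of Edwards and Walsh in dimension theory (\cite{Wa}, \cite{Dr}). Making the fibers of a map simply connected by expansions is an idea found in Ferry \cite{Fe}. Lemma 6 uses Lefschetz's method of partial realizations. The twisted de Rham complex of \S4 is familiar from twisted $K$-theory \cite{AS}.

The paper is organized as follows. Sections 2 and 3 fix the terms and recall what is known. Section 4 proves the acyclicity theorem. Section 5 contains the refinement procedure, and \S6 uses it to construct the example. Section 7 returns to equilibrium.

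\section{Definitions}

A \emph{continuum} is a nonempty compact connected metric space. A \emph{Peano continuum} is a locally connected continuum; it is then locally path connected. A compact metric space of covering dimension $n$ embeds in $\R^{2n+1}$, so the finite-dimensional Peano continua are the compact, connected, locally connected subsets of Euclidean spaces.

Throughout, $H^*$ is \v Cech cohomology, which for our spaces agrees with sheaf cohomology \cite{Br}. A nonempty space is \emph{$G$-acyclic} if its reduced cohomology with coefficients in $G$ vanishes, and \emph{acyclic} if it is $\Z$-acyclic. The term \emph{simply connected} includes nonempty and path connected. We use \cite{Ha} for standard homotopy theory.

\begin{dfn}
Let $k\geq2$. A \emph{social choice function for $k$ individuals} on $X$ is a continuous map $\Phi:X^k\to X$ which is invariant under permutations of the factors (\emph{anonymity}) and satisfies $\Phi(x,\dots,x)=x$ (\emph{unanimity}).
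\end{dfn}

Equivalently, $\Phi$ is a retraction of the symmetric product $\SP^kX=X^k/\Sigma_k$ onto its diagonal, which we identify with $X$.

\section{Social choice functions}

\subsection{Finite complexes}

The result to be compared with ours is the following.

\begin{theorem}[\cite{CH}, \cite{We}]
For a connected finite complex the following are equivalent: it admits a social choice function for some $k\geq2$; it admits one for every $k\geq2$; it is contractible.
\end{theorem}

\subsection{Continua}

Part (a) of the next proposition is due to Sigmon \cite{Si}, and (b) is the local form of the same argument.

\begin{proposition}
Let the continuum $X$ admit a social choice function $\Phi$ for $k$ individuals, and let $p$ be a prime dividing $k$.

\textup{(a)} $X$ is $\Z/p$-acyclic.

\textup{(b)} Suppose that $X$ is locally connected. For every $q\geq0$, every compact neighborhood $U$ of a point contains a compact neighborhood $V$ of that point such that $\tilde H^q(U;\Z/p)\to\tilde H^q(V;\Z/p)$ is zero.
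\end{proposition}

\begin{proof}
For (b), choose a compact connected neighborhood $W$ with $\Phi(W^k)\subset U$. If $q=0$, take $V=W$. If $q>0$, choose $V\subset W$ by induction so that restriction from $W$ to $V$ is zero in the positive degrees below $q$. Let $u\in H^q(U;\Z/p)$. By the K\"unneth formula the restriction of $\Phi^*u$ to $V^k$ has the form $\sum_i\mathrm{pr}_i^*u_i$. Anonymity makes the $u_i$ equal, and unanimity gives $u|V=ku_1=0$. The same induction with $U=W=V=X$ proves (a).
\end{proof}

\section{Social choice and acyclicity}

If social choice functions exist for all $k$, Proposition 1 shows that the reduced integral cohomology groups are rational vector spaces. For a finite complex they are finitely generated, and hence zero. For a Peano continuum finite generation is not available, and we need a different argument.

\begin{theorem}
If a finite-dimensional Peano continuum $X$ admits a social choice function for some $k\geq2$, then $\tilde H^*(X;\Z)$ is a torsion group.
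\end{theorem}

\begin{proof}
Let $n=\dim X$, let $p$ be a prime dividing $k$, and fix $o\in X$. Since $X$ is compact, $H=H^*(X;\R)$ equals $H^*(X;\Z)\otimes\R$. Suppose that $H$ contains a nonzero class of positive degree, and let $x$ be one of least positive degree $m$. Put
\[
\mu(y,z)=\Phi(y,z,\dots,z),\qquad a(y)=\mu(y,o),\qquad b(z)=\mu(o,z),\qquad s=1/k.
\]
Anonymity and unanimity give
\begin{equation}\label{prim}
\mu^*x=s\,x\otimes1+(1-s)\,1\otimes x.
\end{equation}

\emph{Step 1: $m$ is odd, $m\geq3$, and multiplication by $x$ is an exact differential on $H$.}
A nonzero class in $H^1(X;\Z)$ has nonzero degree on some loop, because $X$ is locally path connected. It is divisible by every power of $p$ by Proposition 1, which is impossible. So $m\ne1$. If $m$ were even and $r$ were least with $x^r=0$, then by \eqref{prim} $\mu^*(x^r)$ would contain a nonzero multiple of $x^{r-1}\otimes x$. So $m$ is odd and $x^2=0$.

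Let $H^+$ be the ideal of classes of positive degree. For $u\in H^+$ the class $\Phi^*u$ is $\sum_i\mathrm{pr}_i^*u'$ plus terms with at least two factors in $H^+$. Modulo $(H^+)^2$ we therefore have $u\equiv ku'$ and $b^*u\equiv(k-1)u'$. Hence $b^*$ acts on $(H^+)^r/(H^+)^{r+1}$ as $(1-s)^r$. As $H^+$ is nilpotent, $b^*$ is an automorphism, and $b^*(xH)=xH$.

Now let $xu=0$. Write $\mu^*u=1\otimes b^*u+\sum u'_\nu\otimes u''_\nu+\cdots$, where the $u'_\nu$ have degree $m$ and the omitted first factors have higher degree. The equation $\mu^*(xu)=0$ gives
\[
s\,x\otimes b^*u=\pm(1-s)\sum u'_\nu\otimes xu''_\nu .
\]
Thus $b^*u\in xH$, and so $u\in xH$.

\emph{Step 2: twisted cohomology.}
Let $Y$ be a compact subset of a Euclidean space, and let $\Omega$ be the restriction to $Y$ of the sheaf of smooth forms. It is a fine resolution of $\R$. If $\cG$ is a bounded complex of sheaves of real vector spaces, in nonnegative degrees, then $\Gamma(Y;\Omega\otimes\cG)$ with its differential $D$ computes $H^*(Y;\cG)$. For a closed $m$-form $\omega$ defined near $Y$, let $T(Y,\omega;\cG)$ be the cohomology of $D+\omega\wedge$.

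A short exact sequence of complexes $\cG$ gives a long exact sequence of the groups $T$. Filter by total degree. The filtration is finite, and the first two differentials of its spectral sequence are $D$ and multiplication by $[\omega]$. It follows that $T$ is invariant under quasi-isomorphisms, and that:
\begin{itemize}
\item[(T1)] $T=0$ if multiplication by $[\omega]$ is exact on $H^*(Y;\cG)$;
\item[(T2)] $T=H^0(Y;\cG)$, naturally, if $H^*(Y;\cG)$ is concentrated in degree zero.
\end{itemize}
The groups $T$ are natural for restrictions of smooth maps. A continuous map becomes the restriction of a linear map when its domain is re-embedded as its graph. Only one finite chain of maps is used below, so we re-embed successively and may disregard smoothness.

\emph{Step 3: a complex of sheaves on $X$.}
Let $\mathcal C_r$ be the Godement resolution of the constant sheaf $\Z/p^r$, and put
\[
\cA=\R\otimes_{\Z}\prod_{r\geq1}\mathcal C_r .
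\]
Products of flabby sheaves are flabby, and on a compact space cohomology commutes with $\R\otimes_\Z-$. By Proposition 1, $X$ is $\Z/p^r$-acyclic for all $r$. So $H^*(X;\cA)$ is the nonzero group $\R\otimes\prod_r\Z/p^r$, in degree zero. The Godement resolution is functorial, so $a$ induces a chain map $a^{-1}\cA\to\cA$, and this gives the identity on $H^0(X;\cA)$.

The cohomology sheaf $\cH^i$ of $\cA$ is associated with the presheaf
\[
U\longmapsto\R\otimes\prod_rH^i(U;\Z/p^r),
\]
and it vanishes for $i>n$. The map $\mu(\cdot,z)$ induces maps of stalks $\cH^i_{\mu(y,z)}\to\cH^i_y$. If $\mu(V\times W)\subset U$ and $W$ is path connected, the maps $\mu(\cdot,z):V\to U$, $z\in W$, are all homotopic. Since $X$ is locally path connected, the maps of stalks therefore form a map of sheaves $\mu^{-1}\cH^i\to\mathrm{pr}_1^{-1}\cH^i$ on $X\times X$.

\emph{Step 4: the contradiction.}
Let $\omega$ represent a nonzero multiple of $x$. By Step 3 the map
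\begin{equation}\label{zero}
a^*:T(X,\omega;\cH^i)\longrightarrow T(X,a^*\omega;\cH^i)
\end{equation}
factors through $T(X\times X,\mu^*\omega;\mathrm{pr}_1^{-1}\cH^i)$. The K\"unneth formula \cite[II.15]{Br} gives
\[
H^*(X\times X;\mathrm{pr}_1^{-1}\cH^i)=H^*(X;\cH^i)\otimes H.
\]
By \eqref{prim}, multiplication by $[\mu^*\omega]$ makes this a tensor product of two complexes, and the second is exact by Step 1. So \eqref{zero} is zero, by (T1).

Let $\cA_i$ be the canonical truncation of $\cA$ in degrees at most $i$. Then $\cA_n$ is quasi-isomorphic to $\cA$, and $\cA_i/\cA_{i-1}$ to a shift of $\cH^i$. As \eqref{zero} is zero, $a^*$ carries $T(\cA_i)$ into the image of $T(\cA_{i-1})$. The form $a^*\omega$ again represents a nonzero multiple of $x$, so we can repeat the argument. Hence the $(n+1)$-fold iterate of $a^*$ is zero on $T(\cA_n)$. By (T2) and Step 3 it is the identity of a nonzero group, a contradiction.
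\end{proof}

\begin{corollary}
A finite-dimensional Peano continuum which admits a social choice function for every $k\geq2$ is acyclic.
\end{corollary}

\begin{proof}
Its reduced integral cohomology is torsion by Theorem 2, and multiplication by each prime is bijective on it by Proposition 1.
\end{proof}

\begin{ex}
Local connectedness cannot be omitted. The Pontryagin dual of the discrete group $\mathbb Q$ is a one-dimensional continuum with $H^1=\mathbb Q$, and the arithmetic mean is defined on it for every $k$. The converse of Corollary 1 is false. The cone on the Hawaiian earring is a contractible Peano continuum which violates Proposition 1(b) for every $p$.
\end{ex}

\section{Families of complexes and their refinement}

In this section and the next, $p$ is an odd prime and $\Lambda=\Z[1/p]$. We consider complexes cut into pieces which, after $p$ is inverted, look like products with $S^3$. Proposition 2 cuts them into smaller pieces of the same kind, keeping their homotopy type and a fixed bound on their dimension. Lemmas 1 and 2 are preparatory, and Lemma 3 is the geometric step.

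\subsection{Complexes over a poset}

Let $I$ be a finite poset. An \emph{$I$-complex} is a CW complex $A$ in which each cell has a \emph{carrier} in $I$, such that the cells with carrier at most $i$ form a subcomplex $A(i)$. For a down-set $U\subset I$ put $A(U)=\bigcup_{i\in U}A(i)$; the meaning of $A(<i)$ is similar. A map or homotopy is \emph{over $I$} if it preserves the subcomplexes indexed by each $i$. A map over $I$ is an \emph{equivalence over $I$} if it is a homotopy equivalence on each $A(i)$. A \emph{$\Lambda$-equivalence} is a map which induces an isomorphism on homology with coefficients in $\Lambda$.

The space $A(U)$ is the homotopy colimit of the $A(i)$, $i\in U$. We use the following standard facts without further comment.
\begin{itemize}
\item A map over $I$ which is a homotopy equivalence, or a homology equivalence with given coefficients, on each $A(i)$ is one on each $A(U)$. An equivalence over $I$ has a homotopy inverse over $I$.
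\item If all $A(i)$ are simply connected, then $A(U)$ is simply connected if and only if the order complex $|U|$ is.
\item A finite $I$-complex is equivalent over $I$ to a simplicial one of no greater dimension. Cellular and simplicial approximation can be done over $I$; attaching maps are tacitly made cellular.
\end{itemize}

Let $M_t=S^t\cup_pe^{t+1}$, $t\geq1$. Attaching the cone on a map $M_t\to A$ adds two cells, of dimensions $t+1$ and $t+2$, and does not change $\Lambda$-homology. We call it a \emph{Moore cone} of dimension $t+2$. Its two cells always receive the same carrier. Let $\varphi:A\to A'$ be a map of simply connected spaces whose first nonzero relative homology group is $H_{t+1}(\varphi)$. By the Hurewicz theorem, an element of order $p$ in this group is represented by a map $M_t\to A$ together with a null-homotopy of its image in $A'$. Attaching the cone divides $H_{t+1}(\varphi)$ by the subgroup which that element generates, and leaves the other groups unchanged.

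\begin{dfn}
A \emph{spherical triple} $(A,C,\alpha)$ over $I$ consists of finite $I$-complexes $A,C$ and a map $\alpha:C\times S^3\to A$ over $I$ such that, for every $i$,
\begin{itemize}
\item[(S1)] $\dim A\leq7$, $\dim C\leq3$, and $A(i)$ and $C(i)$ are simply connected;
\item[(S2)] $C(i)\times S^3\to A(i)$ is a $\Lambda$-equivalence;
\item[(S3)] $C(i)\times S^3\to A(i)$ is onto on $\pi_2$.
\end{itemize}
\end{dfn}

Write $o$ for the base point of $S^3$. Fix a based map $S^3\to S^3$ of degree $p$, and let $\alpha^{(a)}$ be $\alpha$ preceded by its $a$-fold iterate on the factor $S^3$.

\begin{lemma}
If $(A,C,\alpha)$ satisfies \textup{(S1)} and \textup{(S2)}, there is a spherical triple $(A,C^+,\alpha^+)$.
\end{lemma}

\begin{proof}
By (S2) the cokernels of $\pi_2C(i)\to\pi_2A(i)$ are finite $p$-groups. If one is nonzero, make it smaller by attaching to $C$ a Moore cone $K$ of dimension three, with carrier $i$, and extending $\alpha$ over $K\times o$. The pair $(K\times S^3,\ M_1\times S^3\cup K\times o)$ has homology $\Z/p$ in degree five only. The obstructions to extending over $K\times S^3$, with values in $A(i)$, therefore lie in cohomology groups of degrees five and six which are annihilated by $p$. A map of degree $p$ on $S^3$ multiplies these groups by $p$. Applying it twice, we see that $\alpha^{(2)}$ extends. Conditions (S1) and (S2) persist and no cokernel grows, so finitely many repetitions suffice.
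\end{proof}

A simplicial complex $L$ is a complex over its own poset of simplices. Its $q$-skeleton is denoted $L^{(q)}$.

\begin{lemma}
Let $L$ be a triangulation of $S^2$ or of $M_t$, $2\leq t\leq5$. There is a complex $\tilde L$ over the poset of simplices of $L$, obtained from $L^{(2)}$ by attaching finitely many Moore cones of dimension at most six, and a map $\lambda:\tilde L\to L$ over that poset which has a right homotopy inverse.
\end{lemma}

\begin{proof}
For $S^2$ take $\tilde L=L$. For $M_t$ we first attach infinitely many cones, to obtain a complex $\hat L$ for which every $\hat L(s)$ has the mod $p$ homology of a point. Put $\hat L(s)=s$ if $\dim s\leq2$. Let $\dim s=m\geq3$, and suppose that $\hat L(\partial s)$ is constructed. It is simply connected and has the mod $p$ homology of $S^{m-1}$. Let $\varphi$ be the map from $\hat L(\partial s)$ to its localization away from $p$. The groups $H_*(\varphi)$ are $p$-torsion, and $H_*(\varphi;\Z/p)$ is $\Z/p$, in degree $m$ only. By universal coefficients $H_{m-1}(\varphi)=\Z/p^\infty$ and the other groups vanish. A sequence of Moore cones of dimension $m\leq 6$, with carrier $s$, kills this group and gives $\hat L(s)$.

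Since simplices are contractible, there is a map $\hat L\to L$ over the poset. It is a mod $p$ homology equivalence of simply connected spaces. Its homotopy fiber is thus nilpotent and mod $p$ acyclic, so its homotopy groups are $\Lambda$-modules. The reduced cohomology of $L$ with coefficients in a $\Lambda$-module vanishes, so there is a homotopy section $L\to\hat L$. Its image meets finitely many cones, and each cone is attached to finitely many earlier ones. Let $\tilde L$ consist of $L^{(2)}$ and the finitely many cones so required.
\end{proof}

\subsection{Refinement}

Let $N$ be a finite simplicial $I$-complex. It defines a finer poset
\[
J=\{(\tau,i):\ i\in I,\ \tau\text{ a simplex of }N(i)\},
\]
ordered componentwise. A $J$-complex $A$ is an $I$-complex through the projection $J\to I$. A map $\kappa:A\to N$ is \emph{carried} if $\kappa A(\tau,i)\subset\tau$ for all $(\tau,i)$. Carried maps exist, extend from subcomplexes, and are joined to each other by linear homotopies over $I$.

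The next lemma moves a Moore space into the part of $A$ which lies over one vertex.

\begin{lemma}
Let $(A,C,\alpha)$ be a spherical triple over $J$, with a carried map $\kappa$. Let $L$ be $S^2$ or $M_t$, $2\leq t\leq5$. Let $f:L\to A(i)$ be a map, and let $H$ be a homotopy in $N(i)$ from $\kappa f$ to the constant map at a vertex $v$.

Then there is a spherical triple $(A',C',\alpha')$ over $J$ such that $A\subset A'$ is an equivalence over $I$, and a homotopy in $A'(i)$ from $f$ to a map into $A'(v,i)$. For any carried extension of $\kappa$, the image of this homotopy is homotopic to $H$ with its ends fixed. If $L=S^2$, $A=C\times S^3$ and $\alpha=\ID$, one can take $A'=C'\times S^3$ and $\alpha'=\ID$, with $C\subset C'$ an equivalence over $I$.
\end{lemma}

\begin{proof}
For a triangulation of $L$, call a monotone function $\tau$ from its simplices to those of $N(i)$ a \emph{guide}. A map or homotopy on $\tilde L$ \emph{follows} $\tau$ if it sends each $\tilde L(s)$ into the piece indexed by $(\tau(s),i)$. We use the same term for maps on $L$ and its skeleta.

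\emph{The elementary step.} Let $F:\tilde L\to A$ follow $\tau$, and let $\tau'\leq\tau$ be a smaller guide. We enlarge the triple so that $F$ is homotopic, following $\tau$, to a map which follows $\tau'$.

By (S1) and (S3) the map $\alpha(\cdot,o)$ is $2$-connected on each piece. After a homotopy following $\tau$, we may assume that $F=\alpha(\varphi(\cdot),o)$ on $L^{(2)}$, where $\varphi:L^{(2)}\to C$ follows $\tau$. The pieces of $C$ are simply connected, so after another such homotopy $\varphi|L^{(1)}$ follows $\tau'$.

Let $Z$ be $\tilde L\times[0,1]$ with $L^{(1)}\times[0,1]$ collapsed onto $L^{(1)}$, and let $Z_0\subset Z$ be the image of $L^{(2)}\times[0,1]$. Attach along the ends at $0$ to form
\[
C'=C\cup_\varphi Z_0,\qquad A''=A\cup_\alpha(C'\times S^3),\qquad A'=A''\cup_F Z.
\]
In the last union $Z_0$ is also identified with its image in $C'\times o$. For a cell $c$ of $\tilde L\setminus L^{(1)}$ with carrier $s$, give $c\times(0,1)$ the carrier $(\tau(s),i)$, and give $c\times1$ the carrier $(\tau'(s),i)$.

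All new cells lie over $i\in I$, and the cylinders collapse to their ends at $0$. Hence $C\subset C'$ and $A\subset A''\subset A'$ are equivalences over $I$. The new cells have dimension at least two, so the pieces remain simply connected. Also $\dim C'\leq3$ and $\dim A'\leq7$. The map $C'\times S^3\to A''$ satisfies (S2), by excision. The cells of $A'\setminus A''$ come from the Moore cones of $\tilde L$. They can be attached in pairs, each pair having one carrier and relative chain complex $\Z\xrightarrow{\pm p}\Z$. So (S2) holds for $A'$, and Lemma 1 restores (S3). The cylinder $Z$ is the required homotopy. In the special case of the statement $Z=Z_0$, so $A'=C'\times S^3$ and Lemma 1 is not needed.

\emph{The general case.} Apply simplicial approximation in a simplicial model of $A$ over $J$. After a preliminary homotopy, and the corresponding change of $H$, we may assume that $f$ follows a guide $\tau_0$. Subdivide $L$, and choose $0=t_0<\dots<t_r=1$, so that for every vertex $w$ of $L$ the set $H(\operatorname{St}(w)\times[t_{u-1},t_u])$ lies in the open star of a vertex $\psi_u(w)$ of $N(i)$. Here $\operatorname{St}$ denotes the closed star. The $\psi_u$ are simplicial maps, and consecutive ones are contiguous. Writing $\vee$ for the simplex spanned, we have guides
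\[
\tau_0\geq\psi_1\leq\psi_1\vee\psi_2\geq\psi_2\leq\cdots\geq\psi_r=v.
\]
Take $\tilde L$ for this triangulation. Start from $f\lambda$ and apply the elementary step at each descent; an ascent requires nothing. This gives a homotopy $K$ from $f\lambda$ to a map into $A'(v,i)$.

For $t\in[t_{u-1},t_u]$, the point $\psi_u(y)$ lies in the smallest simplex containing $H(y,t)$. So $H$ is homotopic, with its ends fixed, to the chain of linear homotopies through $\kappa f,\psi_1,\dots,\psi_r$. This chain stays in the simplices prescribed by the guides, and so does $\kappa K$. Since simplices are convex, $\kappa K$ is homotopic to $H\circ(\lambda\times\ID)$ with its ends fixed. Composing $K$ with a right homotopy inverse $\sigma$ of $\lambda$, and prefixing the homotopy $f\simeq f\lambda\sigma$, completes the proof.
\end{proof}

\begin{proposition}
Let $(P,B,\alpha)$ be a spherical triple over $I$. Let $N$ be a finite simplicial $I$-complex which contains $B$ as a subcomplex, with the same carriers. Assume that each $N(i)$ is simply connected and that $\pi_2B(i)\to\pi_2N(i)$ is onto. Let $g:P\to N$ be a map over $I$ such that $g\alpha$ is homotopic over $I$ to the projection $B\times S^3\to B$.

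Then there are a spherical triple $(P',B',\alpha')$ over $J$ and an equivalence $h:P'\to P$ over $I$ such that $gh$ is homotopic over $I$ to a carried map.
\end{proposition}

\begin{proof}
List the elements of $I$ in an order compatible with the partial order. We run through the list twice.

\emph{Step 1: the base.} Let $C=B\cup N^{(2)}$. A simplex $\tau$ of $C$ with carrier $i$ in $N$ is given the carrier $(\tau,i)$. Each $C(\tau,i)=C\cap\tau$ contains $\tau^{(2)}$, and so is simply connected. We enlarge $C$ until $B\subset C$ is an equivalence over $I$.

Suppose this is done for the elements listed before $i$. Then $B(i)\subset B(i)\cup C(<i)$ is a homotopy equivalence, and the remaining cells of $C(i)$ have dimension at most two. The complex $C(i)$ is simply connected, because it is $N(i)^{(2)}$ with cells of dimension at least two attached. Hence $H_*(C(i),B(i))$ is free and concentrated in degree two. Represent a basis by maps $S^2\to C(i)$. After subtracting elements of $\pi_2B(i)$, we may assume that they are null-homotopic in $N(i)$. By the special case of Lemma 3, enlarge $C$ so that each moves into some $C(v,i)$, and attach a three-cell along it with carrier $(v,i)$. Now $B(i)\subset C(i)$ is a homotopy equivalence. The pieces over $J$ remain simply connected, and $\dim C\leq3$.

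\emph{Step 2: markings.} Let $E(i)$ be the space of pairs $(x,\gamma)$, where $x\in P(i)$ and $\gamma$ is a path in $N(i)$ starting at $g(x)$. The projection $E(i)\to P(i)$ is a homotopy equivalence, and the endpoint map $e:E(i)\to N(i)$ is a fibration. A \emph{marking} of a $J$-complex $A$ is a compatible family of maps $\chi:A(i)\to E(i)$ such that $e\chi$ is carried.

A marking extends over any inclusion $A\subset A'$ which is an equivalence over $I$. To see this, extend $e\chi$ to a carried map. Then lift it over each $A'(i)$ in turn, using that $A(i)\cup A'(<i)$ is a deformation retract of $A'(i)$.

The homotopy from $g\alpha$ to the projection is a marking of $B\times S^3$. By Step 1 it extends to $A=C\times S^3$, which is part of the spherical triple $(A,C,\ID)$ over $J$.

\emph{Step 3: the torsion.} We enlarge this marked triple until every $\chi:A(i)\to E(i)$ is a homotopy equivalence. Suppose this is done for the elements listed before $i$. No cell over $i$ has yet been added, so the relative homology of $\chi$ on $A(i)$ is that of the map of pairs
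\[
\alpha:\bigl(B(i),B(<i)\bigr)\times S^3\longrightarrow\bigl(P(i),P(<i)\bigr).
\]
Its algebraic mapping cone is a finite free complex of dimension at most seven, and is $\Lambda$-acyclic. The relative groups are therefore finite $p$-groups which vanish in degrees above six. The space $A(i)$ is simply connected, since only cells of dimension at least two are added to $C(i)\times S^3$. By (S3) for $(P,B,\alpha)$, the relative groups vanish in degrees at most two.

Take an element of order $p$ in the first nonzero group. It is represented by a map $f:M_t\to A(i)$, with $2\leq t\leq5$, and a null-homotopy $F$ of $\chi f$ in $E(i)$. We may assume that $F$ ends over a vertex $v$. Apply Lemma 3 with $H=eF$, and extend the marking. This moves $f$ to a map $f_1$ into $A'(v,i)$. The resulting null-homotopy of $\chi f_1$ projects to a homotopy which is trivial with its ends fixed. As $e$ is a fibration, it can be deformed, with its ends fixed, into $e^{-1}(v)$.

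Attach a Moore cone along $f_1$, with carrier $(v,i)$, and mark it by this null-homotopy. Its cells have dimensions between three and seven, so the triple remains spherical. The chosen element is killed, and the other relative groups are unchanged. After finitely many such steps $A(i)\to E(i)$ is a homotopy equivalence.

Let $(P',B',\alpha')$ be the final triple, and let $h$ be $\chi$ followed by the projection to $P$. The paths in the marking give the homotopy from $gh$ to $e\chi$.
\end{proof}

\section{Social choice without acyclicity}

\begin{theorem}
For every odd prime $p$ there is a Peano continuum $X$ with $\dim X\leq7$ and $H^*(X;\Z/p)\cong H^*(S^3;\Z/p)$ which admits a social choice function for $k\geq2$ individuals if and only if $k<p$.
\end{theorem}

We construct $X$ as the inverse limit of a tower of polyhedra $N_l$. Lemma 5 describes the small spheres in the tower. Lemma 6 uses that description to improve approximate social choice functions, and the theorem follows by passing to the limit.

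\subsection{The tower}

Let $P$ and $B$ be simply connected finite complexes, and let $\alpha:B\times S^3\to P$ be a $\Lambda$-equivalence. Put
\[
N^a=P\cup_{\alpha^{(a)}}(B\times D^4).
\]
Coning the map of degree $p$ gives maps $N^{a+1}\to N^a$ which are the identity on $P$.

\begin{lemma}
Let $q\geq2$.

\textup{(a)} The map $\pi_qP\otimes\Lambda\to\pi_qN^a\otimes\Lambda$ is onto, and $\alpha$ identifies its kernel with $\pi_qS^3\otimes\Lambda$.

\textup{(b)} For all large $a$, the kernel of $\pi_qP\to\pi_qN^a$ has no $p$-torsion.

\textup{(c)} For all large $a$, the image of $\pi_qN^a$ in $\pi_qN^0$ lies in the image of $\pi_qP$.
\end{lemma}

\begin{proof}
After $p$ is inverted, $P\subset N^a$ becomes $B\times S^3\subset B\times D^4$. This proves (a), and shows that the cokernels $Q_a$ of $\pi_qP\to\pi_qN^a$ are finite $p$-groups.

The maps $N^{a+1}\to N^a$ are zero on mod $p$ homology relative to $P$. So $P\to\{N^a\}$ induces a pro-isomorphism on mod $p$ homology, and the $p$-completion of $P$ is the homotopy limit of the $p$-completions of the $N^a$ (Bousfield and Kan \cite[III.6]{BK}). For a simply connected finite complex, completion tensors the homotopy groups with the $p$-adic integers $\Z_p$ \cite[VI.5]{BK}. These groups are compact, so
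\[
\pi_qP\otimes\Z_p\cong\varprojlim_a\,(\pi_qN^a\otimes\Z_p).
\]
The finite $p$-torsion subgroup of $\pi_qP$ thus injects at some finite stage, which proves (b). Also $\varprojlim Q_a=0$. As the $Q_a$ are finite, $Q_a\to Q_0$ is zero for large $a$, which proves (c).
\end{proof}

Let $I_0$ be a point and $(P_0,B_0,\alpha_0)=(S^3,\text{point},\ID)$. Suppose that a spherical triple $(P_l,B_l,\alpha_l)$ over $I_l$ is given, with $P_l\simeq S^3$. Form the $I_l$-complexes $N^a$. Choose $a\geq l+1$ so large that Lemma 4(b) and (c) hold for $P_l(U)$ and $B_l(U)$ whenever $2\leq q\leq l$ and $U\subset I_l$ is a down-set with $|U|$ simply connected.

Replace $B_l$ and $N^a$ by equivalent simplicial complexes. Let $N_{l+1}$ be the simplicial mapping cylinder of $B_l=B_l\times0\to N^a$. It has dimension at most seven, it contains $B_l$, and it receives a map $g_l:P_l\to N_{l+1}$. For $l\geq1$ the poset $I_l$ will have been defined by $N_l$, and we choose a carried map $N_{l+1}\to N_l$ as the bonding map.

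Write $x_j$ for the image in $N_j$ of a point $x$ of a later stage. Give each $N_j$ a metric $d_j$ of diameter at most $2^{-j}$. All distances in a stage will be measured by $\rho(x,y)=\max_jd_j(x_j,y_j)$, where $j$ runs up to that stage. Bonding maps do not increase $\rho$. A set whose image in $N_j$ has diameter at most $\eta$ has itself diameter at most $\max(\eta,2^{-j})$.

Subdivide $N_{l+1}$ so that its simplices have diameter at most $2^{-l-1}$. Since $N^a$ is $P_l$ with cells of dimension at least four attached, Proposition 2 applies to $(P_l,B_l,\alpha_l^{(a)})$, $N_{l+1}$ and $g_l$. It gives the next poset $I_{l+1}$, the next triple, and an equivalence $h_l:P_{l+1}\to P_l$ over $I_l$. This completes the induction. Put
\[
X=\varprojlim N_l .
\]
It is a continuum of dimension at most seven.

The composite of $g_{l+1}$ with the bonding map is carried, so it is homotopic over $I_l$ to $g_lh_l$. We use the $h_l$ to identify all the $P_l$ up to homotopy, and the $g_l$ are then compatible. By (S2), $B_l$ is $\Lambda$-acyclic and $\alpha_l$ has degree $\pm$ a power of $p$ on each sphere $b\times S^3$. Consequently $N_l$ is $2$-connected and $\Lambda$-acyclic, and its homotopy groups are finite $p$-groups. The group $\pi_3N_l$ is a quotient of $\pi_3S^3$ of order at least $p^l$.

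The $g_l$ induce an isomorphism
\begin{equation}\label{coh}
H^*(X;\Z/p)=\varinjlim H^*(N_l;\Z/p)\cong H^*(S^3;\Z/p).
\end{equation}
Surjectivity follows from the description of $\pi_3N_l$. For injectivity, note that the bonding map $N_{l+1}\simeq N^a\to N_l$ is homotopic over $I_{l-1}$ to $N^a\to N^0$ followed by a carried map. A class on $N_l$ which vanishes on $S^3$ pulls back to a class on $N^0$ which comes from $H^*(N^0,P_l;\Z/p)$. It therefore vanishes on $N^a$.

For a vertex $w$ of $N_j$ let
\[
U_w=\{(\tau,i)\in I_j:\ \tau\subset\operatorname{St}(w)\}.
\]
Lowering $i$ to the carrier of $\tau$ deforms this down-set onto the poset of simplices of $\operatorname{St}(w)$. So $|U_w|$ is contractible and $P_j(U_w)$ is simply connected. For $l>j$, regard $P_l$ and $N_l$ as $I_j$-complexes. Then $P_l(U_w)\simeq P_j(U_w)$. Hence the preimage of $U_w$ in $I_l$ has simply connected order complex, and all $N_l(U_w)$ are simply connected.

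The set $N_l(U_w)$ maps into $\operatorname{St}(w)$, and it contains the preimage of the open star of $w$. Thus $\varprojlim_lN_l(U_w)$ is a continuum of diameter at most $2^{1-j}$ which contains the preimage in $X$ of that open star. Every point of $X$ has arbitrarily small connected neighborhoods, so $X$ is a Peano continuum.

\subsection{Small spheres}

\begin{lemma}
\textup{(a)} For all $\varepsilon>0$ and $d$ there is $\delta>0$ such that, for every $l$, there is $l'\geq l$ with the following property. Let $0\leq q\leq d$, and let $\sigma:S^q\to N_{l'}$ have image of diameter at most $\delta$. If $q=3$, assume that $\sigma$ is null-homotopic in $N_{l'}$. Then the projection of $\sigma$ to $N_l$ extends over $D^{q+1}$ with image of diameter at most $\varepsilon$.

\textup{(b)} Let $l>j\geq1$ and $x\in N_l$. Every element of the kernel of $\pi_3N_l\to\pi_3N_{j+1}$ is represented by a sphere through $x$ of diameter at most $2^{-j}$.
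\end{lemma}

\begin{proof}
(a) Choose $j>d$ with $2^{1-j}\leq\varepsilon$. Choose $\delta$ so that every subset of $N_{j+1}$ of diameter at most $\delta$ contracts within the preimage of an open star of $N_j$. It suffices to treat $l>j$. The sphere $\sigma$ lies in some $N_{l'}(U)$, $U=U_w$, and is null-homotopic in $N_{j+1}(U)$. We show that it is null-homotopic in $N_l(U)$ if $l'$ is large. There are finitely many $w$ and $q$, and the cases $q\leq1$ are clear.

For $q\geq2$ and $r>j$ put $G=\pi_qP_j(U)$ and $G_r=\pi_qN_r(U)$. The $g_{r-1}$ give compatible maps $\gamma_r:G\to G_r$. By Lemma 4(a), each $\gamma_r\otimes\Lambda$ is onto, and the inclusion $P_j(U)\subset P_j$ maps its kernel isomorphically onto $\pi_qS^3\otimes\Lambda$. These kernels are nested, so they are equal. Hence the kernel of $G_l\to G_{j+1}$ is a finite $p$-group.

Let $Z=\ker\gamma_{j+1}$. It is finitely generated, it has no $p$-torsion by Lemma 4(b), and $Z\otimes\Lambda\cong\pi_qS^3\otimes\Lambda$. Its image $\gamma_l(Z)$ is a finite $p$-group. If $l'>l$, Lemma 4(c) shows that the image of $\sigma$ in $G_{l'-1}$ is $\gamma_{l'-1}(z)$ for some $z\in G$. Necessarily $z\in Z$.

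If $q\neq3$, then $Z$ is finite of order prime to $p$, so $\gamma_l(z)=0$. If $q=3$, then $Z$ is infinite cyclic, and its generator $z_0$ has nonzero degree $c$ in $P_j\simeq S^3$. Write $z=\nu z_0$. Since $\sigma$ is null-homotopic in $N_{l'}$, the integer $\nu c$ is divisible by $p^{l'-1}$. For large $l'$ this makes $\nu$ divisible by the order of $\gamma_l(z_0)$, and again $\gamma_l(z)=0$.

(b) The point $x$ lies in $N_l(i)$ for some $i\in I_j$. This is a connected complex which maps into one simplex of $N_j$. The kernel in question is generated by the image of an attaching sphere $\alpha_j^{(a)}(b\times S^3)$, and we may take $b\in B_j(i)$. That sphere lies in $P_j(i)\simeq P_{l-1}(i)$, which maps to $N_l(i)$.
\end{proof}

\subsection{The social choice function}

Fix $k$ with $2\leq k<p$. Put $Y_m=\SP^kN_m$. This is a compact polyhedron of dimension at most $7k$, and the diagonal $N_m$ is a subpolyhedron. Since $p\nmid k!$, its mod $p$ cohomology consists of the $\Sigma_k$-invariants of $H^*(N_m;\Z/p)^{\otimes k}$.

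We draw two consequences, for any finite abelian $p$-group $K$. First, $N_m$ is $2$-connected, so in positive degrees at most five the invariants are the sums $\sum_i\mathrm{pr}_i^*u$. These restrict to $ku$ on the diagonal, and hence
\begin{equation}\label{four}
H^4(Y_m,N_m;K)=0.
\end{equation}
Second, by \eqref{coh} the limit of the tensor powers is an exterior algebra on classes $u_1,\dots,u_k$ of degree three. Its invariants are spanned by $1$ and $\sum u_i$, and hence
\begin{equation}\label{all}
\varinjlim_mH^*(Y_m,N_m;K)=0.
\end{equation}

A \emph{solution of level $j$} is a map $f:Y_m\to N_j$, for some $m\geq j$, which equals the bonding map on $N_m$. We may increase $m$ by composition.

Solutions exist at every level. Indeed, suppose that the bonding map extends over the $q$-skeleton of $Y_m$. The next obstruction lies in $H^{q+1}(Y_m,N_m;\pi_qN_j)$, and by \eqref{all} it vanishes after $m$ is increased. At most $7k$ such steps are needed.

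\begin{lemma}
Let $\varepsilon>0$. If $j$ is large enough, then for every solution $f$ of level $j$ and every $l\geq j$ there is a solution $f'$ of level $l$ with $\rho(f'(y)_j,f(y))\leq\varepsilon$ for all $y$.
\end{lemma}

\begin{proof}
Consider a triangulation of the pair $(Y_m,N_m)$, and write $Y^q$ for the union of $N_m$ with the $q$-skeleton. For $j\leq r\leq m$, call $F:Y^q\to N_r$ a \emph{$\delta$-lift} if it is the bonding map on $N_m$ and $\rho(F(y)_j,f(y))\leq\delta$ for all $y\in Y^q$. Suppose that $2^{-j}\leq\delta$ and that $f$ maps simplices to sets of diameter at most $\delta$. A $\delta$-lift then maps the boundary of each $(q+1)$-simplex to a set of diameter at most $3\delta$. Under these assumptions we have two operations. In each, $\delta$ depends only on a prescribed $\eta>0$ and on $k$.

\emph{Extension.} By Lemma 5(a), for each $r$ there is $r'$ such that a $\delta$-lift $Y^q\to N_{r'}$, projected to $N_r$, extends to an $\eta$-lift on $Y^{q+1}$. When $q=3$, this requires that the lift be null-homotopic in $N_{r'}$ on the boundary of each four-simplex.

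\emph{Correction.} A $\delta$-lift $F:Y^3\to N_r$ can be replaced by an $\eta$-lift into $N_r$ which meets that requirement. To see this, choose $j_0\geq 1$ with $2^{-j_0}\leq\eta/2$. Take $\delta\leq2^{-j_0-1}$ so small that sets of diameter at most $3\delta$ contract in $N_{j_0+1}$. The obstruction cocycle of $F$ then has values in the kernel $K$ of $\pi_3N_r\to\pi_3N_{j_0+1}$. By \eqref{four} it is the coboundary of a relative three-cochain $u$ with values in $K$. On each three-simplex $s$ outside $N_m$, add to $F$ a sphere which represents $-u(s)$, passes through a point of $F(s)$, and has diameter at most $2^{-j_0}$. Lemma 5(b) provides it. The obstruction cocycle becomes zero, and the new error is at most $2^{-j_0}+2\delta\leq\eta$.

We need $7k$ extensions and one correction. Choose their tolerances backwards from $\varepsilon$, and let $\delta_0$ be the smallest. Let $2^{-j}\leq\delta_0$. Given $f$ and $l$, choose the stages $r$ backwards from $l$, and let $r_0$ be the largest. Increase $m$ so that $m\geq r_0$, and triangulate $Y_m$ so that $f$ maps simplices to sets of diameter at most $\delta_0$.

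It remains to start the process. Every simplex of $N_j$ meets the image of $N_{r_0}$, because all the pieces are nonempty. Send each vertex $y\notin N_m$ to a point of $N_{r_0}$ whose image lies in a simplex containing $f(y)$. This is a $\delta_0$-lift on $Y^0$, and the operations turn it into $f'$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
We have shown that $X$ is a Peano continuum of dimension at most seven, and its cohomology is given by \eqref{coh}.

Let $k<p$. Choose $j_1<j_2<\cdots$ such that Lemma 6 holds at level $j_r$ with $\varepsilon=2^{-r}$. Starting from any solution of level $j_1$, we obtain solutions $f_r$ of level $j_r$ such that the projection of $f_{r+1}$ is within $2^{-r}$ of $f_r$. Regard them as maps on $\SP^kX$. For each $j$ their projections to $N_j$ converge uniformly, and the limits are compatible with the bonding maps. They define a continuous map $\SP^kX\to X$ which is the identity on the diagonal.

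Let $k\geq p$, and suppose that such a retraction exists. The generator of $H^3(X;\Z/p)$ then extends to a class on $\SP^kX=\varprojlim\SP^kN_l$ which is annihilated by the Steenrod operation $\mathcal P^1$. The maps $g_l$ carry it to a class in $H^3(\SP^kS^3;\Z/p)$ which is annihilated by $\mathcal P^1$ and is nonzero on the diagonal. The natural map $\Sigma\SP^kS^2\to\SP^kS^3$ is an isomorphism on $H^3$. But $\SP^kS^2=\mathbb{CP}^k$, and $\mathcal P^1u=u^p\neq0$ for every nonzero $u\in H^2(\mathbb{CP}^k;\Z/p)$. This is a contradiction.
\end{proof}

\begin{ex}
The continuum $X$ embeds in $\R^{15}$, and so in the open simplex of positive vectors in $\R^{16}$ with coordinate sum one. Such a vector is the gradient of an increasing linear utility. Therefore, for any bound on the population, there is a compact, connected, locally connected set of linear preferences over sixteen goods which is not acyclic, and on which every population within the bound has a social choice function.
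\end{ex}

We do not know the least dimension in which an example like that of Theorem 3 exists, nor whether Theorem 2 holds in infinite dimensions.

\section{Equilibrium and social choice}

In \cite{C93}, acyclicity is the bridge from social choice to equilibrium. Theorem 3 shows that for a fixed population it can fail at some primes. A fixed point theorem needs acyclicity at only one prime, and Proposition 1 supplies it.

We use the theorem of Begle \cite{Be} in the following form. Let $X$ be a finite-dimensional compact metric space which, over some field, is acyclic and homologically locally connected in all degrees. Then every upper semicontinuous correspondence from $X$ to itself, with compact values acyclic over that field, has a fixed point.

\begin{theorem}
Let the finite-dimensional Peano continuum $X$ admit a social choice function for $k\geq2$ individuals, and let $p$ be a prime dividing $k$. Every upper semicontinuous correspondence from $X$ to itself with compact $\Z/p$-acyclic values has a fixed point. In particular, every continuous map $X\to X$ has a fixed point.
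\end{theorem}

\begin{proof}
Over a field, the \v Cech homology of a compact space is dual to its cohomology. So Proposition 1 gives both hypotheses of Begle's theorem over $\Z/p$.
\end{proof}

Social choice can thus replace convexity in the existence theorem for equilibria of games.

\begin{corollary}
Fix $k\geq2$. Consider a game with finitely many players and continuous payoffs, whose strategy spaces are finite-dimensional Peano continua. Suppose that every set of best replies is connected, and that the strategy spaces and the sets of best replies all admit social choice functions for $k$ individuals. Then the game has a Nash equilibrium in pure strategies.
\end{corollary}

\begin{proof}
The product of the strategy spaces is a finite-dimensional Peano continuum, with a social choice function defined coordinatewise. The best reply correspondence is upper semicontinuous. Its values are continua with social choice functions for $k$ individuals, so by Proposition 1(a) they are $\Z/p$-acyclic for any prime $p$ dividing $k$. Theorem 4 gives a fixed point, which is an equilibrium.
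\end{proof}

\end{document}
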